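\documentclass[11pt]{article}
\usepackage{latexsym, amsfonts, amssymb, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uy}{\underline{y}}
\numberwithin{equation}{section}

\begin{document}

\title{The critical exponent for solvability of a parametric parabolic optimal control problem with a superlinear mixed pointwise constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study parametric control problems for $\partial_ty+Ay+f(y)=u+w$ in dimension $N\ge2$, with bounded controls and a mixed constraint $u\ge G(y)$ that can force the state to blow up. For large $y$, the function $G-f$ is a superlinear convex function of growth at most $y^p$, $1<p\le\infty$, times a positive, bounded, nondecreasing factor. The cost is convex in $u$ and grows at least like $u^q$, $q>1$. Suppose that the data satisfy some one-sided bounds and that $q\ge\frac N2(1-\frac1p)$, with strict inequality if $p=\infty$. We prove that the problem has a solution whenever it is feasible, that all local solutions obey an a priori bound, and that the $L^1$ norm of the multiplier blows up as feasibility is lost. For smooth convex problems with the strengthened Legendre condition, the solution is then locally Lipschitz in the maximum norm on the whole set of feasible parameters. For every $1<q<\frac N2(1-\frac1p)$ we construct a feasible, strictly convex problem without a solution.}

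\medskip

\noindent{\bf Key words.} Solution stability, Existence of optimal controls, Parametric parabolic control, Mixed pointwise constraints, Blow-up.

\noindent{\bf AMS Subject Classifications.} 49J20, 49K20, 49K40, 35B44

\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, with $C^2$ boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. To each parameter $w\in L^\infty(Q)$ we attach the problem $(P(w))$ of choosing a control $u\in L^\infty(Q)$ and a bounded state $y$ so that
\begin{align}
&J(y,u,w)=\int_QL(x,t,y,u,w)\,dxdt\to\inf\label{P1}\\
&{\rm s.t.}\notag\\
&\frac{\partial y}{\partial t}+Ay+f(x,t,y,w)=u+w\quad\text{in }Q,\label{P2}\\
&y=0\quad\text{on }\Sigma,\qquad y(\cdot,0)=y_0\quad\text{in }\Omega,\label{P3}\\
&G(x,t,y,w)-u\le0\quad\text{a.e. in }Q.\label{P4}
\end{align}
Here $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$. We write $\Phi(w)$ for the feasible set and
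$$
\cW=\{w\in L^\infty(Q):\Phi(w)\ne\emptyset\}
$$
for the set of feasible parameters.

This is the problem of Khanh \cite{Kh}, with the mixed constraint $g(x,t,y,u,w)\le0$ solved for the control. That is always possible if $g_u\le-\gamma_0<0$ everywhere, and the case $g_u\ge\gamma_0$ follows by a change of signs. The main theorem of \cite{Kh} concerns $N=2,3$ and a reference pair at which $|g_u|\ge\gamma_0$ and second-order sufficient conditions hold. It bounds the $L^2$ distance from this pair to any nearby local solution of $(P(w))$ by a multiple of $\|w-\bar w\|_{L^\infty(Q)}$. The existence of the perturbed solution is a hypothesis, and $w$ must be close to the reference parameter $\bar w$. We ask how far the solution can be continued. \emph{Can it cease to exist while the problem is still feasible?}

The question arises because the condition on $g_u$ restricts neither the sign nor the growth of $g_y$. In terms of the slack $v=u-G$, relations \eqref{P2} and \eqref{P4} read
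\begin{equation}\label{slack}
\frac{\partial y}{\partial t}+Ay=F(x,t,y,w)+v+w,\qquad v\ge0,\qquad\text{where }F:=G-f.
\end{equation}
If $F$ is superlinear, this equation can be explosive even when \eqref{P2} is the heat equation. A minimizing sequence may then approach a state that blows up, and a bound on the cost need not prevent this. For $N=3$, a quadratic cost and the constraint $u\ge(y^+)^p$ with $p>5$, feasible pairs of bounded cost can have arbitrarily large states (Theorem \ref{T3}$(ii)$).

Regular multipliers for mixed constraints were obtained in \cite{BT,RT,KK}, and Lipschitz stability under control or mixed constraints in \cite{MT,AGMR,Kh}. These works do not address blow-up caused by the constraint. For unconstrained tracking problems with $f_y$ bounded below, Casas and Wachsmuth \cite{CW} proved that optimal $L^2$ controls exist and are bounded. The control of explosive equations goes back to Lions \cite{Li}. Amann and Quittner \cite{AQ} obtained existence and regularity for such problems from a priori estimates for approximating solutions, under growth restrictions on the nonlinearity.

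In the present paper we answer the question for nonlinearities $F$ that are convex at infinity in the sense of $(H4)$ below. Let $F$ grow at most like $y^p$ and let $L$ grow at least like $u^q$. Under our hypotheses the threshold is
$$
q=\frac N2\Big(1-\frac1p\Big).
$$
Above it, and on it if $p<\infty$, a solution exists for every $w\in\cW$. For smooth convex data with $L_{uu}$ locally uniformly positive, the solution is moreover locally Lipschitz on all of $\cW$. Below the threshold a solution may fail to exist at an interior point of $\cW$. In particular, for a quadratic control cost in dimensions $2$ and $3$, the constraint may grow arbitrarily fast. An argument that bounds the state by the cost alone cannot reach this threshold, since it needs $q\ge\frac{N+2}2(1-\frac1p)$.

To close this gap we use the optimality system. We shift the adjoint state to a nonnegative function and test its equation with a convex function of the state. If $F$ is comparable to $h$, this bounds $\int h(y)^qh'(y)$, whereas the cost only bounds $\int h(y)^q$. Two ideas are borrowed. The fact that $h(y)$ is a subsolution of the linearized equation underlies the blow-up estimates of Friedman and McLeod \cite{FM}. The strategy of gaining integrability from a positivity property of the linearization is modelled on Nedev's theorem \cite{Ne} on extremal solutions of elliptic equations.

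Section 2 contains the assumptions and the main results. The feasible set is described in Section 3, and optimality conditions are derived in Section 4. Section 5 gives the a priori estimates and Section 6 the existence of solutions. The main results are proved in Section 7.

\section{Assumptions and statement of the main results}

We write $\|\cdot\|_r$ for the norm of $L^r(Q)$, $\one_B$ for the indicator of a set $B$, and $s^\pm=\max\{\pm s,0\}$. The state space is
$$
Y=\{y\in H^1(Q)\cap L^\infty(Q):\ y=0\text{ on }\Sigma\}.
$$
We put $\cP=\partial_t+A$ and $\cP^*=-\partial_t+A$, and understand equations in the weak sense. The arguments $x,t,w$ are often omitted. Pointwise hypotheses are required for a.a. $(x,t)\in Q$.

\medskip

\noindent$(\textbf{H1})$ The matrix $(a_{ij})$ is symmetric, measurable, bounded and uniformly positive definite.

\medskip

\noindent$(\textbf{H2})$ Each $\phi\in\{L,f,G\}$ is a Carath\'eodory function of class $C^1$ in $(y,u)$. For every $M>0$ and for $|y|,|u|,|w|\le M$, the functions $\phi,\phi_y,\phi_u$ are bounded and have a modulus of continuity in $(y,u,w)$, both uniformly in $(x,t)$. Moreover $f_y\ge C_f$ for some $C_f\in\mathbb R$.

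\medskip

\noindent$(\textbf{H3})$ $L$ is convex in $u$. There is $q>1$ such that for every $M>0$ and some $k_M>0$,
$$
L_y\ge-k_M,\qquad L_u\ge k_M^{-1}(u^+)^{q-1}-k_M\qquad\text{if }y,u\ge-M,\ |w|\le M.
$$

\noindent$(\textbf{H4})$ There is $p\in(1,\infty]$ with the following property. For every $M>0$ there are $R\ge1$, $\kappa\in(0,1]$ and a positive convex function $h\in C^2[R,\infty)$ with $h(y)/y\to\infty$ as $y\to\infty$, such that for $|w|\le M$:

$(i)$ $y\mapsto F(x,t,y,w)/h(y)$ is nondecreasing on $[R,\infty)$, with values in $[\kappa,1]$;

$(ii)$ $F(x,t,y,w)\ge-\kappa^{-1}(1+|y|)$ for $y\le0$;

$(iii)$ $h(y)\le\kappa^{-1}y^p$ on $[R,\infty)$ if $p<\infty$. No upper bound is imposed if $p=\infty$.

\begin{example}{\rm
The integrand $L=(y-y_d)^2+\nu(u-u_d)^2$, with $\nu>0$ and bounded $y_d,u_d$, satisfies $(H3)$ with $q=2$. Hypothesis $(H4)$ holds in the following cases.

$(a)$ Let $f=c(x,t,w)y$ with $|c|\le c_M$ for $|w|\le M$, and let $G=G(y)$ be any convex $C^2$ function with $G(y)/y\to\infty$. Take $h=G+c_My$. Then $F/h=1-(c+c_M)/(c_M+G(y)/y)$, and $G(y)/y$ increases for large $y$.

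$(b)$ Let $f=(1+w^2)y^3$, and let $G=b(x,t)y^8$ or $G=b(x,t)\exp y$, where $0<b_0\le b\le b_1$. Take $h=b_1y^8$ or $h=b_1\exp y$, respectively.}
\end{example}

A pair in $\Phi(w)$ is a \emph{local solution} if it minimizes $J(\cdot,\cdot,w)$ among the feasible pairs close to it in $L^\infty(Q)^2$.

\begin{definition}
A quadruple $(y,u,\varphi,e)\in\Phi(w)\times Y\times L^\infty(Q)$ is a stationary point of $(P(w))$, with Lagrange multipliers $\varphi$ and $e$, if
\begin{align}
&\cP^*\varphi+f_y\varphi=-L_y-eG_y,\qquad\varphi(\cdot,T)=0,\label{adj}\\
&L_u-\varphi-e=0,\label{stat}\\
&e\ge0,\qquad e\,(u-G)=0.\label{compl}
\end{align}
All data are evaluated along $(y,u,w)$.
\end{definition}

Every local solution has unique multipliers, by Lemma \ref{Lmult}. Our first result is the following.

\begin{theorem}\label{T1}
Suppose that $(H1)$--$(H4)$ hold and that
\begin{equation}\label{crit}
p<\infty\ \text{ and }\ q\ge\frac N2\Big(1-\frac1p\Big),\qquad\text{or}\qquad p=\infty\ \text{ and }\ q>\frac N2.
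\end{equation}
$(i)$ The set $\cW$ is open, and $(P(w))$ has a global solution for every $w\in\cW$.

\noindent$(ii)$ For every $M>0$ there is $C_M$ with the following property. If $\|w\|_\infty\le M$ and some feasible state of $(P(w))$ is bounded above by $M$, then every stationary point of $(P(w))$ satisfies
\begin{equation}\label{apriori}
\|y\|_\infty+\|u\|_\infty+\|\varphi\|_\infty+\|e\|_\infty\le C_M.
\end{equation}
$(iii)$ If $w_n\in\cW$ and $w_n\to w\notin\cW$ in $L^\infty(Q)$, then $\|e_n\|_1\to\infty$ for every choice of stationary points $(y_n,u_n,\varphi_n,e_n)$ of $(P(w_n))$.
\end{theorem}

For stability we need more smoothness.

\medskip

\noindent$(\textbf{H5})$ $L,f,G$ are of class $C^2$ in $(y,u)$. For $|y|,|u|,|w|\le M$, these functions and their first and second derivatives in $(y,u)$ are bounded and Lipschitz in $(y,u,w)$, uniformly in $(x,t)$, and $L_{uu}\ge\varrho_M>0$.

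\medskip

At a stationary point we use the second-order condition of \cite{Kh}, restricted to bounded directions:
\begin{equation}\label{SOC}
\cQ(z,\xi):=\int_Q\Big[(L_{yy}+eG_{yy}+\varphi f_{yy})z^2+2L_{yu}z\xi+L_{uu}\xi^2\Big]dxdt>0
\end{equation}
for all nonzero $(z,\xi)\in Y\times L^\infty(Q)$ with $\cP z+f_yz=\xi$ and $z(\cdot,0)=0$.

\begin{theorem}\label{T2}
Suppose that $(H1)$--$(H5)$ and \eqref{crit} hold.

\noindent$(i)$ Let $(P(\bar w))$ have exactly one global solution, and let \eqref{SOC} hold there. Then for $w$ near $\bar w$ the problem $(P(w))$ has exactly one global solution $(y_w,u_w)$. With its multipliers $(\varphi_w,e_w)$ it satisfies, for some $K$ and all $w,w'$ near $\bar w$,
\begin{equation}\label{Lip}
\|y_w-y_{w'}\|_\infty+\|u_w-u_{w'}\|_\infty+\|\varphi_w-\varphi_{w'}\|_\infty+\|e_w-e_{w'}\|_\infty\le K\|w-w'\|_\infty.
\end{equation}
$(ii)$ If $f$ is affine in $y$, $G$ is convex in $y$ and $L$ is convex in $(y,u)$, then the hypotheses of $(i)$ hold at every $\bar w\in\cW$. Thus the solution and its multipliers are unique and locally Lipschitz on all of $\cW$.
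\end{theorem}

The last theorem shows that the threshold in \eqref{crit} cannot be lowered, and that Theorem \ref{T1} does not follow from coercivity of the cost.

\begin{theorem}\label{T3}
Let $\Omega$ be the unit ball, $A=-\Delta$, $y_0=0$, $f=0$ and $G=(y^+)^p$ with $1<p<\infty$. Let $q>1$ and $j(s)=(1+s^2)^{q/2}$. There is $T>0$ for which the following hold.

\noindent$(i)$ If $q<\frac N2(1-\frac1p)$, there are $a,b\in L^\infty(Q)$ such that, for
$$
L=j(y)+j(u)-a(x,t)y-b(x,t)u,
$$
hypotheses $(H1)$--$(H4)$ hold and $0$ is an interior point of $\cW$, but $(P(0))$ has no local solution.

\noindent$(ii)$ If $q<\frac{N+2}2(1-\frac1p)$ and $L=j(y)+j(u)$, then $\Phi(0)$ contains a sequence with bounded cost and $\|y_n\|_\infty\to\infty$. Moreover, the optimal value stays bounded along some sequence in $\cW$ that converges to a point outside $\cW$.
\end{theorem}

\begin{remark}{\rm
For $q=2$, condition \eqref{crit} allows all $p\le\infty$ if $N\le3$, all $p<\infty$ if $N=4$, and $p\le N/(N-4)$ if $N\ge5$. In this case the cost in Theorem \ref{T3}$(i)$ is a standard tracking functional, up to a constant. For $N=3$ the counterexample exists for every $q\in(1,\frac32)$. It then has $p>3$, so it also satisfies $(H5)$. The only pair of exponents that we leave undecided is $(p,q)=(\infty,N/2)$ with $N\ge3$.}
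\end{remark}

\section{Analysis of the state equation and of the feasible set}

In Sections 3--6 we assume $(H1)$--$(H4)$. We fix $M>0$, consider parameters with $\|w\|_\infty\le M$, and take $R,\kappa,h$ from $(H4)$. Unless stated otherwise, the positive constants $c,C,C_i$ and the threshold implicit in the phrase ``for large $y$'' depend only on $M$ and the data. In Sections 3--5 they depend on $L$ only through the constants in $(H3)$ and the local bounds for $L_y,L_u$ in $(H2)$.

We begin with standard facts on linear equations.

\begin{lemma}\label{Llin}
Let $\Lambda\ge0$, $s>\frac{N+2}2$, $z_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $\beta,\phi\in L^\infty(Q)$ with $\beta\ge-\Lambda$. The problem $\cP z+\beta z=\phi$, $z(\cdot,0)=z_0$ has a unique solution $z\in Y$, and:

$(i)$ $z\le C(\|z_0^+\|_{L^\infty(\Omega)}+\|\phi^+\|_s)$, where $C$ depends only on $\Lambda,s,A,Q$;

$(ii)$ if $z_0$ is fixed and $\beta,\phi$ range over bounded subsets of $L^\infty(Q)$, the solutions form a set that is bounded in $H^1(Q)$ and relatively compact in $L^\infty(Q)$.

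\noindent The same holds for $\cP^*$ with data at $t=T$.
\end{lemma}
\begin{proof}
For existence, uniqueness and the $H^1$ bound see \cite[Section III.2]{Sh}. By the weak comparison principle, $z$ lies below the solution with data $(-\Lambda,\phi^+,z_0^+)$ in place of $(\beta,\phi,z_0)$. So $(i)$ follows from \cite[Theorem III.7.1]{LSU}. For $(ii)$, subtract the solution with $\beta=\phi=0$. The difference has zero initial and boundary values and a bounded right-hand side. It is therefore bounded in a H\"older space by \cite[Theorem III.10.1]{LSU}.
\end{proof}

\begin{lemma}\label{Lift}
Let $B\subset Q$ be measurable. For $v,w\in L^\infty(Q)$ the problem
\begin{equation}\label{eqB}
\cP y=\one_BG(y,w)-f(y,w)+v+w,\qquad y(\cdot,0)=y_0
\end{equation}
has at most one solution in $Y$. The set of $(v,w)$ for which it has one is open. On this set the solution is continuous in $(v,w)$ and differentiable in $v$, as a map into $L^\infty(Q)$. Its derivative in the direction $\xi$ solves $\cP z+(f_y-\one_BG_y)z=\xi$, $z(\cdot,0)=0$.
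\end{lemma}
\begin{proof}
The difference of two solutions solves a homogeneous linear problem with a bounded coefficient, so it vanishes. By inverting $\cP$, write \eqref{eqB} as a fixed point equation in $L^\infty(Q)$. By $(H2)$ the superposition operator and its derivative in $y$ are continuous in $(y,w)$. The linearized equation is uniquely solvable by Lemma \ref{Llin}. The implicit function theorem gives the remaining assertions.
\end{proof}

For $B=Q$ we denote the solution of \eqref{eqB} by $S(v,w)$.

\begin{lemma}\label{Lh}
After enlarging $R$, we have $R\ge\|y_0\|_{L^\infty(\Omega)}$ and, for $y\ge R$,
\begin{equation}\label{large}
h'\ge\frac hy,\qquad F_y\ge\frac{h'}hF\ge\kappa h',\qquad G\ge\frac\kappa2h,\qquad G_y\ge\frac12F_y.
\end{equation}
Moreover, for each $K>0$ there is $R_K$ such that
\begin{equation}\label{tangent}
F\le(y-K)F_y\qquad\text{for }y\ge R_K.
\end{equation}
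\end{lemma}
\begin{proof}
Since $h$ is convex and superlinear, $h'(y)\to\infty$. We may assume $K\ge R$. Convexity gives $h(y)\le(y-K-1)h'(y)+h(K+1)$. Hence $h(y)\le(y-K)h'(y)$ as soon as $h'(y)\ge h(K+1)$, and in particular $h'\ge h/y$. The inequality $hF_y\ge h'F$ expresses the monotonicity of $F/h$, and \eqref{tangent} follows from it. The last two inequalities in \eqref{large} follow from $G=F+f$, $f_y\ge C_f$ and $f\ge-C(1+y)$ for $y\ge0$.
\end{proof}

\begin{lemma}\label{Lfeas}
$(i)$ There is a constant $m$ such that $y\ge-m$ and $u\ge G(y)\ge-m$ for all $(y,u)\in\Phi(w)$.

\noindent$(ii)$ We have $w\in\cW$ if and only if $\uy_w:=S(0,w)$ exists. In that case $\uy_w$ is the least feasible state.

\noindent$(iii)$ The set $\cW$ is open and $w\mapsto\uy_w$ is continuous on it. If $w_n\in\cW$ and $w_n\to w\notin\cW$, then $\|\uy_{w_n}\|_\infty\to\infty$.
\end{lemma}
\begin{proof}
By $(H2)$ and $(H4)$, $F\ge-C(1+y^-)$ for all real $y$. Thus a feasible state satisfies
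\begin{equation}\label{below}
\cP(-y)-C\one_{\{y<0\}}(-y)\le C+M.
\end{equation}
Lemma \ref{Llin} bounds $y$ from below. Then $(H2)$ and \eqref{large} bound $G(y)$ from below, which proves $(i)$.

If $S(0,w)$ exists, it is a feasible state. Conversely, let $(y,u)\in\Phi(w)$ and $\ell=\max\{m,\|y\|_\infty\}$. Compose $F$ with the projection of its argument onto $[-\ell,\ell]$. The result $\widetilde F$ is bounded and Lipschitz in $y$. Hence the problem $\cP\widetilde y=\widetilde F(\widetilde y)+w$, $\widetilde y(\cdot,0)=y_0$ has a solution $\widetilde y\in Y$. It satisfies \eqref{below}, so $\widetilde y\ge-m$. Since $y$ is a supersolution, $\widetilde y\le y$. The truncation is therefore inactive, and $S(0,w)=\widetilde y\le y$. This proves $(ii)$.

The first part of $(iii)$ follows from Lemma \ref{Lift}. If a subsequence of $\uy_{w_n}$ were bounded, Lemma \ref{Llin}$(ii)$ would give a limit equal to $S(0,w)$, and $w$ would lie in $\cW$.
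\end{proof}

\section{First-order optimality conditions and one-sided bounds for Lagrange multipliers}

We write $v=u-G(y)$ for the slack. The existence proof uses an auxiliary upper bound on the control, so we include such a bound in the multiplier rule.

\begin{lemma}\label{Lmult}
Let $k\in(0,\infty]$. Let $(y,u)$ be a local solution of $(P(w))$ under the additional constraint $u\le k$, and suppose that $G(y)\le k-2$. Then there are $\varphi\in Y$ and $e\in L^\infty(Q)$ satisfying \eqref{adj}, \eqref{compl} and
\begin{equation}\label{statk}
L_u-\varphi-e\le0,\qquad\text{with equality where }u<k.
\end{equation}
For $k=\infty$ we obtain a stationary point, and its multipliers are unique.
\end{lemma}
\begin{proof}
Put $B=\{u\le k-1\}$ and $\nu=u-\one_BG(y)$. For $\nu'$ close to $\nu$ in $L^\infty(Q)$, let $y'$ solve \eqref{eqB} with $\nu'$ in place of $v$, and put $u'=\nu'+\one_BG(y')$. By continuity, $u'<k$ on $B$ and $u'>G(y')$ off $B$. Hence $(y',u')$ is admissible provided that $\nu'\ge0$ on $B$ and $\nu'\le k$ off $B$. Let $\varphi$ solve
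\begin{equation}\label{redadj}
\cP^*\varphi+(f_y-\one_BG_y)\varphi=-L_y-\one_BL_uG_y,\qquad\varphi(\cdot,T)=0.
\end{equation}
By Lemma \ref{Lift}, the derivative of $\nu'\mapsto J(y',u',w)$ at $\nu$ is $\xi\mapsto\int_Q(L_u-\varphi)\xi$. Consequently $L_u-\varphi\ge0$ on $B$, with equality where $v>0$. Likewise $L_u-\varphi\le0$ off $B$, with equality where $u<k$. The function $e=\one_B(L_u-\varphi)$ has the required properties. Finally, \eqref{adj} and \eqref{stat} imply \eqref{redadj} with $B=Q$, which gives uniqueness.
\end{proof}

\begin{lemma}\label{Lslack}
Let $(y,u,\varphi,e)$ be a stationary point, or a quadruple given by Lemma \ref{Lmult}. There is $C_1$, independent of $k$, such that
\begin{equation}\label{onesided}
\varphi\le C_1,\qquad u\le\max\{G(y),C_1\},\qquad0\le v\le C_1.
\end{equation}
\end{lemma}
\begin{proof}
On $E=\{e>0,\ y\le R\}$ we have $u=G(y)$ and $e=L_u-\varphi$. In particular $|y|+|u|\le C$ on $E$. Equation \eqref{adj} becomes
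$$
\cP^*\varphi+(f_y-\one_EG_y)\varphi=-L_y-\one_EL_uG_y-\one_{\{y>R\}}eG_y.
$$
The coefficient on the left is at least $-C$. The right-hand side is at most $C$, by $(H3)$, Lemma \ref{Lfeas}$(i)$ and \eqref{large}. So $\varphi\le C$ by Lemma \ref{Llin}. On $\{v>0\}$ we have $e=0$, hence $L_u\le\varphi\le C$, and $(H3)$ gives $u\le C$. The bound for $v$ follows because $G(y)\ge-m$.
\end{proof}

Thus $u$ is bounded on each set $\{y\le K\}$, by a constant that also depends on $K$. For a stationary point we now introduce the linearization of \eqref{slack} and its adjoint:
$$
\cM=\cP-F_y(y),\qquad\cM^*=\cP^*-F_y(y).
$$
The next lemma replaces $-\varphi$ by a nonnegative function.

\begin{lemma}\label{LPsi}
For every stationary point there is $\Psi\in Y$ with $\Psi(\cdot,T)=0$ and
\begin{equation}\label{Psi}
0\le\Psi\le e+C,
\end{equation}
such that $\rho:=\cM^*\Psi$ belongs to $L^\infty(Q)$ and satisfies, for some constant $R_1$ and every $K$,
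\begin{equation}\label{rho}
\rho\ge c\,h(y)^{q-1}h'(y)\ \text{ on }\{y\ge R_1\},\qquad|\rho|\le C(K)\ \text{ on }\{y\le K\}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\psi=-\varphi$. Then $\psi\ge-C_1$, and \eqref{redadj} with $B=Q$ gives
$$
\cM^*\psi=\rho_0:=L_y+L_uG_y.
$$
By \eqref{onesided}, $|\rho_0|\le C(K)$ on $\{y\le K\}$. Choose $\Lambda_0\ge0$ with $F_y\ge-\Lambda_0$ for $y\ge-m$. For large $y$ we have $u\ge\kappa h/2$, so $L_u\ge ch^{q-1}$ by $(H3)$. Also $G_y\ge F_y/2$, and both $h^{q-1}$ and $F_y$ tend to infinity. Hence, for each fixed $C'$,
\begin{equation}\label{absorb}
\rho_0-C'(F_y+\Lambda_0)\ge c\,h^{q-1}F_y\qquad\text{for large }y,
\end{equation}
with a threshold depending on $C'$. Taking $C'=C_1$, we find $C_2$ such that
$$
(\cP^*+\Lambda_0)\psi=\rho_0+(F_y+\Lambda_0)\psi\ge-C_2\quad\text{in }Q.
$$
Let $\vartheta\in Y$ solve $(\cP^*+\Lambda_0)\vartheta=C_2$, $\vartheta(\cdot,T)=0$. Then $0\le\vartheta\le C$, and $\Psi=\psi+\vartheta$ is nonnegative by Lemma \ref{Llin}. Since $\psi=e-L_u\le e+C$, we obtain \eqref{Psi}. Finally,
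$$
\rho=\rho_0+C_2-(F_y+\Lambda_0)\vartheta,
$$
so \eqref{rho} follows from \eqref{absorb} and $F_y\ge\kappa h'$.
\end{proof}

\section{A priori estimates of stationary points}

In this section $(y,u,\varphi,e)$ is a stationary point, and $\Psi,\rho$ are given by Lemma \ref{LPsi}. We first bound the stationary point in terms of $\|\Psi\|_1$, and then bound $\|\Psi\|_1$.

\begin{lemma}\label{Lgain}
One has
\begin{equation}\label{gain}
\int_{\{y>R\}}h(y)^qh'(y)\,dxdt\le C(1+\|\Psi\|_1).
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,R]$ and $\chi=1$ on $[R+1,\infty)$. Define $\Theta=0$ on $(-\infty,R]$ and $\Theta'=\chi\,(h'+1)$ on $[R,\infty)$. Then $\Theta$ is convex, nondecreasing and of class $C^2$. For some $K_0>0$,
$$
\Theta(s)=h(s)+s-K_0\qquad(s\ge R+1).
$$
The function $\Theta(y)$ belongs to $Y$ and vanishes at $t=0$. Test $\cM^*\Psi=\rho$ with $\Theta(y)$, and test the state equation with $\Theta'(y)\Psi$. This gives
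\begin{align}
\int_Q\rho\,\Theta(y)&=\int_Q\Psi\Big[\Theta'(y)\cP y-F_y\Theta(y)-\Theta''(y)\sum_{i,j}a_{ij}D_iyD_jy\Big]\notag\\
&\le\int_Q\Psi\big[\Theta'(y)\cP y-F_y\Theta(y)\big].\label{kato}
\end{align}
By \eqref{slack} and \eqref{onesided}, $\cP y\le F+C_3$ with $C_3=C_1+M$. Where $y\ge R+1$, the last bracket is therefore at most
\begin{align*}
(h'+1)(F+C_3)-F_y(h+y-K_0)&=(h'F-hF_y)+C_3h'+C_3+F-(y-K_0)F_y\\
&\le C_3+F-\Big(y-K_0-\frac{C_3}\kappa\Big)F_y,
\end{align*}
by \eqref{large}. By \eqref{tangent}, this is at most $C_3$ for large $y$. On the rest of $Q$ the state is bounded by a constant, and so is the bracket. Hence
$$
\int_Q\rho\,\Theta(y)\le C\|\Psi\|_1.
$$
Let $K=\max\{R_1,R+1,K_0\}$. By \eqref{rho}, $\rho\,\Theta(y)\ge c\,h^qh'$ on $\{y>K\}$ and $|\rho\,\Theta(y)|\le C$ on $\{y\le K\}$. This proves \eqref{gain}.
\end{proof}

\begin{proposition}\label{Pbound}
Suppose that \eqref{crit} holds and $\|\Psi\|_1\le M_1$. Then the left-hand side of \eqref{apriori} is bounded by a constant depending only on $M$, $M_1$ and the data.
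\end{proposition}
\begin{proof}
In this proof the constants also depend on $M_1$. Put
$$
V=\one_{\{y>R\}}\frac{h(y)}y,\qquad s_0=\frac{N+2}2,\qquad s_1=1+\frac q{1-1/p}.
$$
Condition \eqref{crit} says that $s_1\ge s_0$, with strict inequality if $p=\infty$. On $\{y>R\}$ we have $V\le h'$ by \eqref{large}. Also $V\le Ch^{1-1/p}$ there, by $(H4)(iii)$ if $p<\infty$ and because $R\ge1$ if $p=\infty$. Thus $V^{s_1}\le Ch^qh'$, and Lemma \ref{Lgain} gives $\|V\|_{s_1}\le C$. Moreover,
\begin{equation}\label{pot}
\cP y\le Vy+C\quad\text{in }Q.
\end{equation}

Let $r\ge1$, $\eta=(y-R)^+$, $z=\eta^r$ and $V_1=V+1$. Testing \eqref{pot} with $\eta^{2r-1}$, we get
$$
\frac d{dt}\int_\Omega z^2+c_r\int_\Omega|\nabla z|^2\le C_r\int_\Omega V_1(z^2+1).
$$
The H\"older, Gagliardo--Nirenberg and Young inequalities give, for each $\varepsilon>0$,
\begin{align*}
\int_\Omega V_1z^2&\le C\|V_1\|_{L^{s_0}(\Omega)}\|z\|_{L^2(\Omega)}^{4/(N+2)}\|\nabla z\|_{L^2(\Omega)}^{2N/(N+2)}\\
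&\le\varepsilon\int_\Omega|\nabla z|^2+C_\varepsilon\Big(\int_\Omega V_1^{s_0}\Big)\int_\Omega z^2.
\end{align*}
Since $z(\cdot,0)=0$ and $\|V_1\|_{s_0}\le C$, Gronwall's lemma bounds $y^+$ in $L^r(Q)$ for every $r<\infty$.

If $p<\infty$, then $0\le Vy\le C(y^+)^p$, so $Vy$ is bounded in every $L^s(Q)$ with $s<\infty$. If $p=\infty$, then $Vy$ is bounded in $L^s(Q)$ for $s_0<s<s_1$, by H\"older's inequality. In both cases \eqref{pot} and Lemma \ref{Llin} give $y\le C$. Now Lemma \ref{Lfeas}$(i)$ and \eqref{onesided} bound $y$ and $u$. Then \eqref{redadj} with $B=Q$ bounds $\varphi$, and \eqref{stat} bounds $e$.
\end{proof}

Next we bound $\Psi$ by comparing $y$ with the least feasible state. For convex problems this is the usual Slater argument. Here an exponential weight in time compensates for the lack of convexity.

\begin{proposition}\label{Pslater}
If $\uy_w\le M$, then $\|\Psi\|_1\le C$.
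\end{proposition}
\begin{proof}
Put $\eta=y-\uy_w\ge0$. Then
$$
\cM\eta=v-D,\qquad\text{where }D=F_y(y)\eta-F(y)+F(\uy_w).
$$
By \eqref{tangent} with $K=M+2$, we have $D\ge2F_y(y)-C$ for large $y$. Choose $R_2\ge\max\{R,R_1,M+1\}$ so that $D\ge F_y(y)\ge0$ on $\{y>R_2\}$. Let $\Lambda$ bound $|F_y|$ for arguments in $[-m,R_2]$. Then $|D|\le2\Lambda\eta$ on $\{y\le R_2\}$.

Let $\theta\in Y$ solve $\cP\theta-\Lambda\theta=1$, $\theta(\cdot,0)=0$, so that $\theta\ge0$. Put
$$
\omega(t)=\exp(-2\Lambda t),\qquad\delta=\frac{\omega(T)}{\|\theta\|_\infty},\qquad\zeta=\omega\eta-\delta\theta.
$$
We claim that
\begin{equation}\label{Mzeta}
-\cM\zeta=\omega(D+2\Lambda\eta)+\delta(\Lambda-F_y)\theta+\delta-\omega v\ge\delta-v.
\end{equation}
On $\{y\le R_2\}$ the first two terms are nonnegative. On $\{y>R_2\}$ their sum is at least $(\omega-\delta\theta)F_y\ge0$. This proves the claim.

Multiply \eqref{Mzeta} by $\Psi$ and integrate. Since $\zeta(\cdot,0)=0$ and $\Psi(\cdot,T)=0$, we obtain
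$$
\delta\|\Psi\|_1\le\int_Q\Psi v-\int_Q\rho\,\zeta.
$$
By \eqref{Psi}, \eqref{compl} and \eqref{onesided}, $\Psi v\le(e+C)v=Cv\le C$. On $\{y>R_2\}$ we have $\rho\ge0$ and $\eta\ge1$, so $\rho\zeta\ge0$. On $\{y\le R_2\}$ we have $|\rho\zeta|\le C$. The proposition follows.
\end{proof}

\section{Existence of solutions}

\begin{proposition}\label{Pexist}
If \eqref{crit} holds and $w\in\cW$, then $(P(w))$ has a global solution.
\end{proposition}
\begin{proof}
Choose $M\ge\max\{\|w\|_\infty,\|\uy_w\|_\infty\}$ and put $\underline u=G(\uy_w)$. We shall use the following observation twice. If a sequence in $\Phi(w)$ is bounded in $L^\infty(Q)^2$, then along a subsequence the states converge uniformly, by Lemma \ref{Llin}$(ii)$, and the controls converge weakly$^*$. The limit is feasible. Since $L$ is convex in $u$, the functional $J$ is lower semicontinuous along this subsequence.

Let $s=N+2$ and $0<\varepsilon\le1$. Let $J^\varepsilon$ be the functional with integrand
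$$
L^\varepsilon=L+\varepsilon(u^+)^s.
$$
These integrands satisfy $(H2)$ and $(H3)$ uniformly in $\varepsilon$. So the estimates of Sections 4 and 5 hold for them with constants independent of $\varepsilon$.

For a feasible pair, $(H3)$ and Lemma \ref{Lfeas}$(i)$ give $L\ge-C(1+y^++u^+)$. The state equation can be written as $\cP y+\beta y=u+w-f(0)$ with a bounded $\beta\ge C_f$. Hence $y\le C(1+\|u^+\|_s)$. All feasible pairs with $J^\varepsilon(y,u,w)\le J^\varepsilon(\uy_w,\underline u,w)$ therefore satisfy
$$
\varepsilon\|u^+\|_s^s\le C(1+\|u^+\|_s),\qquad\text{and so}\qquad\|y\|_\infty+\|G(y)\|_\infty\le C_\varepsilon.
$$
Choose a finite $k_\varepsilon>\max\{C_\varepsilon+2,\ C_1,\ \|\underline u\|_\infty,\ 1/\varepsilon\}$. By the observation above, $J^\varepsilon$ has a minimizer $(y_\varepsilon,u_\varepsilon)$ among the feasible pairs with $u\le k_\varepsilon$. Lemma \ref{Lmult} applies to it, and \eqref{onesided} shows that $u_\varepsilon<k_\varepsilon$ a.e. Thus equality holds in \eqref{statk}, and we have a stationary point for $L^\varepsilon$.

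By Propositions \ref{Pslater} and \ref{Pbound}, the pairs $(y_\varepsilon,u_\varepsilon)$ are bounded in $L^\infty(Q)^2$ uniformly in $\varepsilon$. Let $(y,u)\in\Phi(w)$ be a limit along a sequence $\varepsilon\to0$. Every $(y',u')\in\Phi(w)$ satisfies $u'\le k_\varepsilon$ for small $\varepsilon$. Hence
$$
J(y,u,w)\le\liminf J^\varepsilon(y_\varepsilon,u_\varepsilon,w)\le\lim J^\varepsilon(y',u',w)=J(y',u',w),
$$
and $(y,u)$ is a global solution.
\end{proof}

\section{Proof of the main results}

\noindent{\bf Proof of Theorem \ref{T1}}

Assertion $(i)$ follows from Lemma \ref{Lfeas}$(iii)$ and Proposition \ref{Pexist}. Under the hypothesis of $(ii)$ we have $\uy_w\le M$, so Propositions \ref{Pslater} and \ref{Pbound} give \eqref{apriori}.

For $(iii)$, suppose that $\|e_n\|_1$ is bounded along a subsequence. By \eqref{Psi} and Proposition \ref{Pbound}, the states $y_n$ are uniformly bounded along it. Since $-m\le\uy_{w_n}\le y_n$, this contradicts Lemma \ref{Lfeas}$(iii)$. \hfill$\Box$

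\medskip

\noindent{\bf Proof of Theorem \ref{T2}}

Once Theorem \ref{T1} is available, the argument follows familiar lines; compare \cite{MT,Kh}. We write $X=(y,u,\varphi,e)$, and $\|X\|_\infty$ for the sum of the four norms.

\emph{Step 1.} Let $X,X'$ be stationary points for $w,w'$, all in a fixed bounded set. By \eqref{compl},
\begin{equation}\label{mono}
(e-e')(v-v')\le0.
\end{equation}
Put $d=|y-y'|+|\varphi-\varphi'|+|w-w'|$. By \eqref{stat} and $(H5)$,
$$
e-e'=\ell\,(u-u')+O(d),\qquad v-v'=u-u'+O(d),
$$
where the function $\ell$ lies between two positive constants. If $|u-u'|$ exceeded a large multiple of $d$, both differences would have the strict sign of $u-u'$, contrary to \eqref{mono}. Hence
\begin{equation}\label{pointwise}
|u-u'|+|e-e'|\le C\big(|y-y'|+|\varphi-\varphi'|+|w-w'|\big)\quad\text{a.e. in }Q.
\end{equation}

\emph{Step 2.} Let $\bar X$ be the solution of $(P(\bar w))$ with its multipliers. By Theorem \ref{T1}$(i)$, global solutions exist for all $w$ near $\bar w$. Let $w_n\to\bar w$, and let $X_n$ be global solutions of $(P(w_n))$ with their multipliers. We claim that $X_n\to\bar X$ uniformly.

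By Lemma \ref{Lfeas}$(iii)$ and \eqref{apriori}, the sequence $X_n$ is bounded. By Lemma \ref{Llin}$(ii)$, every subsequence has a further subsequence along which $y_n$ and $\varphi_n$ converge uniformly. By \eqref{pointwise}, so do $u_n$ and $e_n$. The limit is a stationary point of $(P(\bar w))$. Now take any $(y',u')\in\Phi(\bar w)$, with slack $v'$. For large $n$ the pairs
$$
y_n'=S(v',w_n),\qquad u_n'=v'+G(y_n',w_n)
$$
belong to $\Phi(w_n)$, and they converge uniformly to $(y',u')$ by Lemma \ref{Lift}. Passing to the limit in $J(y_n,u_n,w_n)\le J(y_n',u_n',w_n)$, we see that the limit of $X_n$ is globally optimal. It therefore equals $\bar X$.

\emph{Step 3.} Suppose that uniqueness or \eqref{Lip} fails. Then there are $w_n,w_n'\to\bar w$, possibly equal, and corresponding global solutions with
$$
d_n:=\|X_n-X_n'\|_\infty>n\|w_n-w_n'\|_\infty.
$$
Put $(z_n,\xi_n,\pi_n,\mu_n)=(X_n-X_n')/d_n$. Subtract the two optimality systems and use Step 2, $(H5)$ and \eqref{mono}. With coefficients evaluated at $(\bar X,\bar w)$, and with $o(1)$ understood in $L^\infty(Q)$, we obtain
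\begin{align}
&\cP z_n+f_yz_n=\xi_n+o(1),\qquad z_n(\cdot,0)=0,\label{l1}\\
&\cP^*\pi_n+f_y\pi_n=-(L_{yy}+\bar eG_{yy}+\bar\varphi f_{yy})z_n-L_{yu}\xi_n-G_y\mu_n+o(1),\label{l2}\\
&\mu_n=L_{yu}z_n+L_{uu}\xi_n-\pi_n+o(1),\label{l3}\\
&\mu_n(\xi_n-G_yz_n)\le o(1),\label{l4}
\end{align}
and $\pi_n(\cdot,T)=0$. Test \eqref{l1} with $\pi_n$, \eqref{l2} with $z_n$ and \eqref{l3} with $\xi_n$. Together with \eqref{l4} this gives
\begin{equation}\label{Qn}
\cQ(z_n,\xi_n)=\int_Q\mu_n(\xi_n-G_yz_n)+o(1)\le o(1).
\end{equation}
Along a subsequence, $\xi_n\to\xi$ weakly$^*$ and $z_n\to z$ uniformly, where $\cP z+f_yz=\xi$ and $z(\cdot,0)=0$. Since $L_{uu}>0$, lower semicontinuity gives $\cQ(z,\xi)\le0$. So $z=\xi=0$ by \eqref{SOC}. Then \eqref{Qn} shows that $\xi_n\to0$ in $L^2(Q)$, and hence in every $L^s(Q)$ with $s<\infty$.

Insert \eqref{l3} into \eqref{l2} and apply Lemma \ref{Llin}$(i)$ to $\pm\pi_n$. This gives $\pi_n\to0$ uniformly. By \eqref{pointwise}, $\xi_n$ and $\mu_n$ also tend to zero uniformly. This contradicts $\|(z_n,\xi_n,\pi_n,\mu_n)\|_\infty=1$ and proves $(i)$.

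\emph{Step 4.} Under the hypotheses of $(ii)$ we have $f_{yy}=0$, $eG_{yy}\ge0$ and
$$
L_{yy}z^2+2L_{yu}z\xi+L_{uu}\xi^2\ge\frac{(L_{uu}\xi+L_{yu}z)^2}{L_{uu}}.
$$
Let $\cP z+f_yz=\xi$ and $z(\cdot,0)=0$. If the integral of the left-hand side vanishes, then $\cP z+(f_y+L_{yu}/L_{uu})z=0$, so $z=\xi=0$. This proves \eqref{SOC}. It also shows that $J$ is strictly convex on the convex set $\Phi(\bar w)$, so the solution given by Theorem \ref{T1} is unique. \hfill$\Box$

\medskip

\noindent{\bf Proof of Theorem \ref{T3}}

Hypotheses $(H1)$--$(H4)$ hold with $h=y^p$, for any bounded $a,b$. Since $(0,0)\in\Phi(0)$ and $\cW$ is open by Lemma \ref{Lfeas}, the parameter $0$ is interior to $\cW$.

\emph{Step 1: an exploding trajectory.} Let $Z\ge0$ be the maximal classical solution of
$$
Z_t-\Delta Z=Z^p,\qquad Z|_\Gamma=0,\qquad Z(\cdot,0)=Z_0:=\lambda(1-|x|^2)^3.
$$
We have $\Delta Z_0\ge0$ near $\Gamma$ and $\Delta Z_0=0$ on $\Gamma$. For large $\lambda$, the function $\Delta Z_0+Z_0^p$ is therefore nonnegative and not identically zero. For large $\lambda$ the solution also blows up at a finite time \cite[Theorem 17.1]{QS}. We take this time as $T$.

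The function $Z_t$ solves the linearized equation $\zeta_t-\Delta\zeta=pZ^{p-1}\zeta$, with zero boundary values and initial value $\Delta Z_0+Z_0^p$. Comparison with the heat equation and Hopf's lemma give
\begin{equation}\label{hopf}
Z_t(x,t)\ge c(t)(1-|x|),\qquad c(t)>0,\qquad0<t<T.
\end{equation}
We also use the following estimate of Friedman and McLeod (\cite{FM}; see \cite[Theorem 24.1]{QS}). A nonnegative, radially nonincreasing solution of this problem in a ball, with finite blow-up time $T$, satisfies
\begin{equation}\label{FM}
Z(x,t)\le C_\gamma|x|^{-\gamma}\quad\text{in }Q,\qquad\text{for every }\gamma>\frac2{p-1}.
\end{equation}

Put $t_i=iT/4$ for $i=1,2,3$. Let $\sigma(t)$ be smooth and nondecreasing, with $\sigma=0$ for $t\le0$ and $\sigma=1$ for $t\ge t_1$. Define
$$
\widehat y=\sigma Z,\qquad\widehat u=\cP\widehat y=\sigma'Z+\sigma Z^p,
$$
and extend both functions by zero to $t<0$. Then $\widehat u\ge\widehat y^{\,p}$, with equality for $t\ge t_1$. The pair $(\widehat y,\widehat u)$ is unbounded. Its delays
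$$
(y^\varepsilon,u^\varepsilon)(x,t)=(\widehat y,\widehat u)(x,t-\varepsilon),\qquad\varepsilon>0,
$$
are bounded on $Q$ and belong to $\Phi(0)$.

\emph{Step 2: the cost functional for $(i)$.} The hypothesis of $(i)$ allows us to choose $\gamma$ in \eqref{FM} with $\gamma pq<N$. Hence
\begin{equation}\label{finite}
\sup_{t<T}\int_\Omega\big(j(Z)+j(Z^p)\big)dx<\infty.
\end{equation}
In particular $\widehat y,\widehat u\in L^q(Q)$. For $\tau\in(t_3,T)$, let $\psi_\tau$ solve
$$
\cP^*\psi_\tau-pZ^{p-1}\psi_\tau=j'(Z)+pZ^{p-1}j'(Z^p)\quad\text{in }Q_\tau:=\Omega\times(0,\tau),
$$
with zero boundary values and $\psi_\tau(\cdot,\tau)=0$. The right-hand side is nonnegative. So $\psi_\tau$ is nonnegative and nondecreasing in $\tau$. Testing with $Z_t$ and using \eqref{finite}, we get
$$
\int_\Omega(\psi_\tau Z_t)(x,t_3)\,dx=\int_{t_3}^\tau\frac d{dt}\int_\Omega\big(j(Z)+j(Z^p)\big)dx\,dt\le C.
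$$
By \eqref{hopf}, $\int_\Omega\psi_\tau(x,t_3)(1-|x|)\,dx\le C$. For $t\le t_3$ the coefficient and the right-hand side of the equation are bounded. For times in $[T/4,T]$ the Dirichlet heat kernel is at most $C(1-|x|)$, uniformly in its other variable. By comparison, $\psi_\tau\le C$ on $\Omega\times(0,t_2)$, uniformly in $\tau$. Let $\psi$ be the limit of $\psi_\tau$ on this set as $\tau\uparrow T$.

Let $\chi(t)\in[0,1]$ be smooth, with $\chi=0$ for $t\le t_1$ and $\chi=1$ for $t\ge t_2$. We define
$$
a=\chi'\psi+(1-\chi)j'(\widehat y),\qquad b=(1-\chi)j'(\widehat u).
$$
These functions vanish for $t\ge t_2$ and are bounded. Let $a_\tau$ be defined like $a$, with $\psi_\tau$ in place of $\psi$.

\emph{Step 3: proof of $(i)$.} Put $\varphi_\tau=-\chi\psi_\tau$ and $e_\tau=\chi\,(j'(\widehat u)+\psi_\tau)\ge0$. Where $\chi\ne0$ we have $\widehat y=Z$ and $\widehat u=Z^p$. A direct computation then gives, in $Q_\tau$,
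$$
j'(\widehat y)-a_\tau=-\cP^*\varphi_\tau-p\,\widehat y^{\,p-1}e_\tau,\qquad j'(\widehat u)-b=\varphi_\tau+e_\tau.
$$
For $(y,u)\in\Phi(0)$, integration by parts yields
\begin{align*}
&\int_{Q_\tau}\Big[(j'(\widehat y)-a_\tau)(y-\widehat y)+(j'(\widehat u)-b)(u-\widehat u)\Big]\\
&\qquad=\int_{Q_\tau}e_\tau\Big[u-\widehat y^{\,p}-p\,\widehat y^{\,p-1}(y-\widehat y)\Big]\ge0,
\end{align*}
because $u\ge(y^+)^p$ and $s\mapsto(s^+)^p$ is convex. Since $\widehat y,\widehat u\in L^q(Q)$, we may let $\tau\uparrow T$ in the first integral by dominated convergence. As $j$ is strictly convex and $u\ne\widehat u$, it follows that
$$
J(y,u,0)>J(\widehat y,\widehat u,0)\qquad\text{for all }(y,u)\in\Phi(0).
$$
On the other hand, $(y^\varepsilon,u^\varepsilon)\to(\widehat y,\widehat u)$ in $L^q(Q)^2$, and $J$ is continuous on this space. Thus $J(\widehat y,\widehat u,0)$ is the infimum of $(P(0))$, and it is not attained. The problem is convex, so it has no local solution either.

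\emph{Step 4: proof of $(ii)$.} We argue as in \cite{FM}. The function $Z^p$ is a subsolution of the linearized equation and vanishes on $\Gamma$. By \eqref{hopf} and comparison, $Z_t\ge cZ^p$ for $t\ge t_1$. Integrating in time, we get $Z\le C(T-t)^{-1/(p-1)}$. Together with \eqref{FM}, this gives
$$
Z\le C_\gamma\big(|x|^2+T-t\big)^{-\gamma/2}\qquad\text{for every }\gamma>\frac2{p-1}.
$$
The hypothesis of $(ii)$ allows $\gamma pq<N+2$, and then $Z^p\in L^q(Q)$. Hence the pairs $(y^\varepsilon,u^\varepsilon)\in\Phi(0)$ have bounded cost, while $\|y^\varepsilon\|_\infty\to\infty$ as $\varepsilon\to0$.

Finally, $\widehat w=\widehat u-\widehat y^{\,p}$ is uniformly continuous and vanishes outside $0<t<t_1$. Its delays $w^\varepsilon$ therefore converge to it in $L^\infty(Q)$. The pairs $(y^\varepsilon,(y^\varepsilon)^p)$ belong to $\Phi(w^\varepsilon)$ and have bounded cost. Since $L\ge0$, the optimal values of $(P(w^\varepsilon))$ are bounded. These pairs have zero slack, so $\uy_{w^\varepsilon}=y^\varepsilon$, which is unbounded as $\varepsilon\to0$. The continuity statement in Lemma \ref{Lfeas}$(iii)$ now shows that $\widehat w\notin\cW$. \hfill$\Box$

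\end{document}
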